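# A Short Proof of the Degree Law for Preferential Attachment with Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Zaheer, Günnemann and Smola added pairwise affinities to preferential attachment. Their main theorem asserts a power law for the degrees and a Beta-function formula, with error $O(1/k)$, for the expected number of vertices of degree $k$. In the stated generality, both assertions are false.

We correct the theorem and give a short, self-contained proof. The main observation is that the error, multiplied by the attachment weight, evolves by convex combinations. For constant affinity this proves the original statement in half a page. The power law extends to every bounded affinity whose mean has a positive limit. So does the formula, with its error multiplied by an explicit discrepancy of the affinity.

## 1 INTRODUCTION

A newcomer to a network may link to a vertex because it is popular or because the two are alike. The model of Preferential Attachment in Graphs with Affinities (PAGA) [1] covers both reasons: the weight of a vertex is its in-degree plus its affinity $f$ to the newcomer.

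Theorem 1 of [1] describes the resulting degrees. Its proof adapts Grechnikov's argument for constant affinity [5] and refers to that argument for the last induction. The adaptation treats certain averages of $f$ as independent of degree and time. In general they are not, and the theorem fails as printed.

This paper therefore proves a corrected theorem. It keeps all $m\ge1$, the exponent, the Beta coefficient, and an error bound uniform in degree and time. It adds two hypotheses, replaces the running averages of $f$ by their limit, and includes a discrepancy factor in the error. Counterexamples show why these changes are made.

**Outline:** Sec. 2 discusses earlier proofs. Sec. 3 gives the model, the theorem and the counterexamples. Sec. 4 treats community affinities and Sec. 5 concludes. The complete proof is in Appendix A.

## 2 RELATED WORK

Preferential attachment was proposed as a network model by Barabási and Albert [2], and its degrees were analyzed rigorously by Bollobás, Riordan, Spencer and Tusnády [3]. We use the following notation.

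| Symbol | Meaning |
|---|---|
| $G_m^t$ | Graph with $t$ vertices and $mt$ edges |
| $X(k,t)$, $N(k,t)$ | Number of vertices of degree $k$ in $G_m^t$, and its mean |
| $f(v,s)\ge0$ | Affinity of vertex $v$ to a later vertex $s$ |
| $a_s=\bar f(\cdot,s)$ | Mean affinity $\frac1{s-1}\sum_{v<s}f(v,s)$ |
| $[A]$ | Indicator of $A$ |
| $\mathrm B$ | Beta function |

### 2.1 Buckley–Osthus model

Constant affinity $f\equiv a$ gives the model of Buckley and Osthus [4]. Ross [7] bounds the total variation error of its degree law. Deijfen et al. [6] obtain an $O(1)$ error for the expected counts in a close variant. Neither bound implies an $O(1/k)$ error.

That error is due to Grechnikov [5], whose proof is the closest to ours and the simplest we know. He estimates loop probabilities and then verifies, by nested induction on the vertex $t$ and its edge $i$, an error bound of the form
$$\frac{C}{k+ma}\left(1-\frac{\min\{1,ma\}}{(a+2)(t+1)(k+ma)}\right)^{i-1}.$$
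We borrow his linear comparison solution and his fractional counting of the newest vertex. We need no loop estimate, no such ansatz and no nested induction.

Betken, Döring and Ortgiese [8, Lemma 2.8] also obtain a recursion with nonnegative coefficients for a quantity weighted by the attachment rule. Theirs is a step in Stein's method, for a rule common to all vertices and without new loops. Our Lemma 4 uses the same kind of positivity and tolerates any summable perturbation of the flow between degrees.

### 2.2 Additive fitness models

When $f(v,s)$ depends only on $v$, it is an additive fitness in the sense of Ergün and Rodgers [9]. For independent, identically distributed fitnesses with light tails, the exponent depends only on the mean [10, 11]. Theorem 1(ii) gives this conclusion for deterministic pairwise affinities.

Two auxiliary devices below have standard antecedents. Lemma 5 is a pointwise counterpart of Móri's moment martingales [12]. The summation by parts in Step 4 is the perturbation method of stochastic averaging [13].

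## 3 Degrees in Graphs with Affinities

### 3.1 Motivation and Contributions

Theorem 1 of [1] assumes only $f\ge0$ and $\Omega(1/t)\le a_t\le O(1)$. For $k\ge m$ it asserts that, asymptotically and up to a constant factor,
$$N(k,t)/t\sim k^{-2-a_t},\tag{1}$$
and more precisely that
$$N(k,t)=\frac{\mathrm B(k-m+m\bar f_k,\ a_t+2)}{\mathrm B(m\bar f_m,\ a_t+1)}\,t+O_m(1/k).\tag{2}$$
Here $\bar f_k$ is the average of $f(v,t+1)$ over $v\le t$, weighted by the probability that $v$ has degree $k$.

The right sides depend on the latest affinities, whereas $N(k,t)$ depends on the whole history. Some regularity is therefore required. We contribute:

- A half-page proof of (2) for constant affinity.
- An extension of this proof to corrected forms of (1) and (2) for pairwise affinities.
- Counterexamples to (1) and (2) under the original hypotheses.

### 3.2 Model

Vertex 1 starts with $m$ loops. Number the edges in order of creation. Edge $n>m$ is the $i$th edge of vertex $s$, where
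$$s=s(n)=\lceil n/m\rceil,\qquad i=n-m(s-1).$$
Let $Y_v(n)$ be the in-degree of $v$ just before edge $n$ is placed. Thus $\sum_vY_v(n)=n-1$, and the degree of $v$ in $G_m^t$ is $m+Y_v(mt+1)$. In these terms the attachment rule [1, Eq. (15)] is
$$\Pr(\text{edge }n\text{ points to }v\mid\text{past})=\frac{Y_v(n)+g_v(n)}{D_n},\tag{3}$$
where
$$D_n=(1+a_s)n-1,\qquad g_v(n)=\begin{cases}mf(v,s)&v<s,\\ i\,a_s&v=s,\\0&v>s.\end{cases}$$
Note that $\sum_vg_v(n)=na_s$.

### 3.3 Degree distribution

Given $a>0$, define the *discrepancy* $\Delta_t$ as the least number $\ge1$ such that, for all $v<s\le t$,
$$\Big|\sum_{u<s}\big(f(u,s)-a\big)\Big|\le\Delta_t,\qquad \Big|\sum_{v<u\le s}\big(f(v,u)-a\big)\Big|\le\Delta_t.\tag{4}$$
These sums allow cancellation, so $\Delta_t$ can be bounded even when no value of $f$ is close to $a$.

**Theorem 1** *Fix $m\ge1$. Let $f\ge0$ be bounded, and suppose that $a_t\to a>0$.*

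*(i) For all $k\ge m$ and $t\ge1$,*
$$N(k,t)=c_{k-m}\,t+O\!\left(\frac{\Delta_t}{k}\right),\qquad c_j=\frac{\mathrm B(j+ma,\ a+2)}{\mathrm B(ma,\ a+1)}.\tag{5}$$
*Moreover, $c_j\sim\frac{\Gamma(a+2)}{\mathrm B(ma,a+1)}\,j^{-2-a}$ as $j\to\infty$.*

*(ii) Whatever the discrepancy, there is a constant $C$ such that, for every $k\ge m$ and all $t\ge t_0(k)$,*
$$C^{-1}k^{-2-a}\le N(k,t)/t\le Ck^{-2-a}.$$

*The constants depend only on $m$ and $f$.*

For $f\equiv a$ we have $\Delta_t=1$, and (5) is (2). The error remains $O(1/k)$ whenever the discrepancy is bounded.

**Proof:** The argument has five steps, carried out in Appendix A.

1. Write one balance equation for the expected in-degree counts.
2. Show that its weighted error evolves by convex combinations. This settles constant $f$.
3. Bound the probability that a given vertex has a given degree.
4. Sum the fluctuations of $f$ by parts and apply Step 2 again. This proves (i).
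5. Deduce (ii) from Step 3 and a count of the edges received by old vertices. □

The counts themselves stay close to their means.

**Corollary 2** *If in addition $\Delta_t=o(t)$, then $X(k,t)/t\to c_{k-m}$ almost surely.*

**Proof:** We use copying, as in [14], and bounded differences, as in [3]. Let edge $n$ copy the head of each earlier edge with probability $1/D_n$, and choose $v$ directly with probability $g_v(n)/D_n$. Independent choices of this kind realize (3). Changing one choice moves a set of edges from one common head to another, so it changes $X(k,t)$ by at most 2.

McDiarmid's inequality [15] says that a function of $M$ independent variables, each affecting it by at most $b$, deviates from its mean by $\eta$ or more with probability at most $2e^{-2\eta^2/(Mb^2)}$. Hence
$$\Pr\big(|X(k,t)-N(k,t)|\ge\varepsilon t\big)\le2e^{-\varepsilon^2t/(2m)}.$$
Apply Borel–Cantelli and (5). □

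### 3.4 Counterexamples to the original statement

**Proposition 3** *The following affinities, defined for $u<s$, satisfy the hypotheses of [1].*

*(a) For $f(u,s)=2+(-1)^ss^{-\theta}$ with $0\le\theta<1$, formula (2) fails at $k=m$.*

*(b) For $f(u,s)=(s-1)[u=1]$, and also for $f(u,s)=1/s$, we have $\sum_{k>m}N(k,t)=O(\log t)$. Thus (1) fails.*

*(c) For $f(u,s)=2[u\text{ even}]$ and $m\ge3$, we have $a_t\to1$ but $N(m,t)/t\not\to c_0$.*

**Proof:** (a) Here $\bar f_m=a_{t+1}$, so the coefficient in (2) is $\big(1+ma_{t+1}/(1+a_t)\big)^{-1}$. The ratio $a_{t+1}/(1+a_t)$ is at most $2/(3+t^{-\theta})$ for even $t$ and at least $2/(3-t^{-\theta})$ for odd $t$. The main term therefore jumps by $\Omega(t^{1-\theta})$ between consecutive times. But $|N(m,t+1)-N(m,t)|\le m+1$.

(b) Edge $n$ is the first edge received by $v$ with probability at most $g_v(n)/D_n$. In both examples $\sum_{v\ge2}g_v(n)\le m$. Hence
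$$\sum_{k>m}N(k,t)\le1+\sum_{m<n\le mt}\frac m{n-1}.$$

(c) An odd vertex $v$ keeps degree $m$ unless it creates a loop, which has probability $O(1/v)$. So $N(m,t)\ge t/2-O(\log t)$, whereas $c_0=2/(m+2)<1/2$. □

By (a), running averages cannot be used in the coefficient, even when they converge. By (b), neither boundedness nor $a>0$ can simply be dropped. By (c), the factor $\Delta_t$ cannot be deleted from (5).

The constant must also depend on more than $m$, as it does in [5]. Indeed, if $f\equiv a\to0$ with $t$ fixed, then $N(mt+m,t)\to1$ while $c_{mt}\to0$.

## 4 Examples

The experiments in [1] use $q$ equally sized communities, with affinity $\kappa$ inside a community and zero otherwise. Take $a=\kappa/q$. If $n_\ell(s)$ counts the members of community $\ell$ among the first $s$ vertices, then (4) gives
$$\Delta_t\le1+2\kappa\max_{\ell,\ s\le t}|n_\ell(s)-s/q|.$$

**Cyclic arrivals:** If the communities take turns, $\Delta_t$ is bounded and (5) holds with error $O(1/k)$.

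**Random arrivals:** If the labels are independent and uniform, the law of the iterated logarithm applies. For almost every label sequence, the error is $O(\sqrt{t\log\log t}/k)$.

In both cases $q=10$ and $\kappa=4.8$ give the exponent $2.48$ reported in [1].

## 5 Conclusion and Future Work

The $O(1/k)$ error in the degree law follows from a maximum principle for the error multiplied by the attachment weight. This principle absorbs loops and fluctuating affinities alike. The power law needs less than the Beta formula does: boundedness and a positive limiting mean suffice.

We have not determined which moment conditions can replace boundedness, or whether the linear dependence on $\Delta_t$ is optimal for random affinities.

## A Proof of Theorem 1

Sequences are indexed by the in-degree $j\ge0$ and are zero at $j=-1$. Put
$$\lambda=1+a,\qquad w_j=j+ma,\qquad L_n=\lambda n-1,\qquad \nabla u_j=u_{j-1}-u_j.$$
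The identity $\Gamma(x+1)=x\Gamma(x)$ gives $c_0=\lambda/(w_0+\lambda)$ and $c_j/c_{j-1}=w_{j-1}/(w_j+\lambda)$. Equivalently,
$$\lambda c_j=\nabla(wc)_j+\lambda[j=0].\tag{6}$$
The asymptotic form of $c_j$ follows from $\Gamma(x)/\Gamma(x+a+2)\sim x^{-2-a}$.

### Step 1: The balance equation

Let $p_{v,j}(n)=\Pr(Y_v(n)=j)$. By (3), for $n>m$,
$$p_{v,j}(n+1)=(1-q_j)\,p_{v,j}(n)+q_{j-1}\,p_{v,j-1}(n),\qquad q_j=\frac{j+g_v(n)}{D_n}.\tag{7}$$
Define the expected count and the flow from $j$ to $j+1$ by
$$P_j(n)=\sum_{v\le s}p_{v,j}(n),\qquad \phi_j(n)=\frac1{D_n}\sum_{v\le s}\big(j+g_v(n)\big)p_{v,j}(n).$$
To spread the arrival of each vertex over its $m$ edges, set $x_j(n)=P_j(n)-(s-n/m)[j=0]$. Summing (7) over $v\le s$ gives
$$x_j(n+1)-x_j(n)=\nabla\phi_j(n)+\frac{[j=0]}m.\tag{8}$$
The quantity we want is $N(m+j,t)=x_j(mt+1)-[j=0]/m$.

### Step 2: A maximum principle

**Lemma 4** *Let $R\ge1$. For $m<n\le T$, let $\xi_j(n)$ be real numbers with $|\xi_j(n)|\le Rn$ that vanish for $j>n$. Suppose that, for $m<n<T$,*
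$$\xi_j(n+1)-\xi_j(n)=\frac{\nabla\big(w\xi(n)+\rho(n)\big)_j}{L_n}+\frac{[j=0]}m,\tag{9}$$
*where $|\rho_j(n)|\le R_j$ and $\sum_jR_j\le R$. Then $\xi_j(n)=c_jn/m+O_{m,a}\big(R/(j+1)\big)$.*

**Proof:** By (6), $c_jL_n/(\lambda m)$ solves (9) with $\rho=0$. Hence the weighted error
$$y_j(n)=w_j\Big(\xi_j(n)-\frac{c_jL_n}{\lambda m}\Big)$$
satisfies
$$y_j(n+1)=\Big(1-\frac{w_j}{L_n}\Big)y_j(n)+\frac{w_j}{L_n}\Big(y_{j-1}(n)+\nabla\rho_j(n)\Big).\tag{10}$$
Since $\lambda>1$, we can fix $n_0>m$ with $w_{n+1}\le L_n$ for all $n\ge n_0$.

If $j>n$, then $|y_j(n)|=O(j^2c_j)=O(1)$. If $j\le n\le n_0$, then $|y_j(n)|=O(R)$. Let $CR$ bound both cases. Every other value of $y$ is given by (10) as a convex combination. Induction on $n$ therefore yields
$$|y_j(n)|\le CR+\sum_{l\le j}(R_{l-1}+R_l).$$
The right side is at most $(C+2)R$. Divide by $w_j$, and use $L_n/\lambda=n+O(1)$ and $c_j=O(1/(j+1))$. □

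**Constant affinity.** If $f\equiv a$, then $D_n=L_n$ and $g_v(n)=ma$ for $v<s$. So (8) has the form (9), with
$$\rho_j(n)=L_n\phi_j(n)-w_jx_j(n)=(m-i)\,a\,\big([j=0]-p_{s,j}(n)\big).$$
This is at most $ma$ in absolute value, and it vanishes for $j\ge m$. Lemma 4 with $R=1+m^2a$ gives $N(k,t)=c_{k-m}t+O(1/k)$. This completes the proof for constant affinity. The remaining steps are needed only when $f$ varies.

### Step 3: A bound for one vertex

Let $F=1+m\sup f$, so that $0\le g_v(n)\le F$ and $F>1$. Put
$$W_t=\prod_{m<n\le mt}(1+1/D_n),\qquad W_0=W_1=1.$$

**Lemma 5** *For each $r\ge1$, uniformly in $j\ge0$, $v\le t$ and $m<n\le mt+1$,*
$$p_{v,j}(n)\le C_r\,(j+1)^{-1-r}\,(W_t/W_v)^r.$$

**Proof:** Define $u_0=1$ and $(j+F+r)u_j=(j-1+F)u_{j-1}$ for $j\ge1$. This sequence is decreasing and has order $(j+1)^{-1-r}$. For $0\le g\le F$,
$$(j-1+g)u_{j-1}-(j+g)u_j\le ru_j.$$
Indeed, for $j\ge1$ the left side increases with $g$, with equality at $g=F$. For $j=0$ it is nonpositive.

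Fix $n_1>m$ with $D_n\ge n+F$ for all $n\ge n_1$. For such $n$, if $p_{v,j}(n)\le Au_j$ for all $j$, then
$$p_{v,j}(n+1)\le A(1+r/D_n)u_j\le A(1+1/D_n)^ru_j.$$
This follows from (7) when $j\le n$, since then $q_j\le1$. When $j>n$, the left side is zero.

Up to time $\max\{n_1,\,m(v-1)+1\}$ we have $Y_v<n_1$, so $A=1/u_{n_1}$ works. Iteration multiplies $A$ by at most $(W_t/W_{v-1})^r\le(2^mW_t/W_v)^r$. □

To sum this bound over vertices, note that $a_v\to a$ implies
$$W_v/W_{v-1}=1+\frac{1+o(1)}{\lambda v}.\tag{11}$$
Thus $vW_v^{-r}-(v-1)W_{v-1}^{-r}=(1-r/\lambda+o(1))W_v^{-r}$. Telescoping gives
$$\sum_{v\le S}\Big(\frac{W_S}{W_v}\Big)^r=O(S)\quad(r<\lambda),\qquad \sum_{v>S}\Big(\frac{W_S}{W_v}\Big)^r=O(S)\quad(r>\lambda).\tag{12}$$
Taking $r=1+a/2$ and $S=t=s$ in Lemma 5 and (12), we obtain
$$P_j(n)=O\big(n(j+1)^{-2-a/2}\big),\qquad \phi_j(n)=O\big((j+1)^{-1-a/2}\big).\tag{13}$$

### Step 4: Proof of (i)

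Fix $t$ and put $\varepsilon_j=\Delta_t(j+1)^{-1-a/2}$, so that $\sum_j\varepsilon_j=O(\Delta_t)$. For $m<n\le mt+1$, define
$$h_v(n)=\big(g_v(n)-ma\big)[v\le s],\qquad H_v(n)=\sum_{m<l<n}h_v(l),\qquad z_j(n)=\frac1{L_n}\sum_{v\le s}H_v(n)\,p_{v,j}(n).$$
Apart from at most $2m$ bounded terms, $H_v(n)$ is $m$ times a sum of the second kind in (4). Hence $H_v(n)=O(\Delta_t)$, and (13) gives $z_j(n)=O(\varepsilon_j/(j+1))$.

Now let $n\le mt$. The first bound in (4) gives $D_n-L_n=n(a_s-a)=O(\Delta_t)$. By (13),
$$L_n\phi_j(n)=w_jP_j(n)+\sum_{v\le s}h_v(n)p_{v,j}(n)+O(\varepsilon_j).\tag{14}$$
Since $H_v(n+1)=0$ for $v>s$, the definition of $z$ gives
$$\begin{aligned}L_n\big(z_j(n+1)-z_j(n)\big)={}&\sum_{v\le s}h_v(n)p_{v,j}(n)\\&+\sum_{v\le s}H_v(n+1)\big(p_{v,j}(n+1)-p_{v,j}(n)\big)-\lambda z_j(n+1).\end{aligned}$$
The second line is $O(\varepsilon_j)$, because (7) implies
$$\sum_{v\le s}|p_{v,j}(n+1)-p_{v,j}(n)|\le\phi_{j-1}(n)+\phi_j(n).$$

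Subtract the identity for $z$ from (14), and set $\xi=x-\nabla z$. Since $w_j\xi_j=w_jP_j+O(\varepsilon_j)$, we get
$$\phi_j(n)-\big(z_j(n+1)-z_j(n)\big)=\frac{w_j\xi_j(n)+O(\varepsilon_j)}{L_n}.$$
By (8), $\xi$ therefore satisfies (9) with $\rho_j(n)=O(\varepsilon_j)$. Also $\xi_j(n)=O(n\Delta_t)$, and $\xi_j(n)=0$ for $j>n$ because $Y_v(n)\le n-1$.

Apply Lemma 4 with $T=mt+1$ and $R=O(\Delta_t)$. As $\nabla z_j=O(\Delta_t/(j+1))$, this proves (5). □

### Step 5: Proof of (ii)

We first show that a vertex cannot be much less likely to have one degree than a somewhat larger one.

**Lemma 6** *For $v\ge2$, $j\ge0$ and $n>m$, we have $(j+1)p_{v,j+1}(n)\le(j+F)p_{v,j}(n)$.*

**Proof:** At $n=m+1$ we have $Y_v=0$, so the claim holds. Assume it at time $n$, and write $p_j$, $p'_j$ for the probabilities at times $n$, $n+1$, and $g=g_v(n)$.

If $j+1\ge n$, then $p'_{j+1}=0$, since the first edge points to vertex 1. Otherwise $q_{j+1}\le1$, since $g\le na_s$. Then (7) and the induction hypothesis give
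$$(j+1)p'_{j+1}\le\big((j+F)(1-q_{j+1})+(j+1)q_j\big)p_j,$$
$$(j+F)p'_j\ge(j+F)\Big(1-q_j+\frac{j\,q_{j-1}}{j-1+F}\Big)p_j.$$
The second right side exceeds the first by
$$\frac{(F-g)(F-1)}{(j-1+F)D_n}\,p_j\ge0.\qquad\square$$

Fix $k\ge m$ and put $j=k-m$, so that $j+1\ge k/m$. Let $S=\lceil t(3k)^{-\lambda}\rceil$. By (11), $W_t/W_S\to3k$, so we may take $t$ large enough that
$$2k\le W_t/W_S\le4k.$$
It suffices to show that $N(k,t)$ has order $S/k$, with constants independent of $k$. All probabilities below are taken at time $mt+1$.

**Upper bound.** Lemma 5 gives $p_{v,j}=O\big(k^{-1}(W_S/W_v)^r\big)$. Use $r=1+a/2$ for $v\le S$ and $r=2+a$ for $v>S$. Then (12) yields $N(k,t)=O(S/k)$.

**Lower bound.** The first $S$ vertices receive all of the first $mS$ edges. By (3), each later edge $n$ multiplies their expected total in-degree by at least $1+1/D_n$. Hence
$$\sum_{v\le S}\sum_l l\,p_{v,l}\ge mS\,W_t/W_S\ge2kS.$$
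The terms with $l\le k$ contribute at most $kS$. By Lemma 5 and (12) with $r=1+a/2$, the terms with $l>Kk$ contribute $O(K^{-a/2}kS)$. Fix $K$, independently of $k$ and $t$, to make this at most $kS/2$. The range $k<l\le Kk$ then contributes at least $kS/2$.

In this range vertex 1 contributes at most $Kk$. For $v\ge2$, Lemma 6 gives
$$p_{v,l}\le\Big(1+\frac{F-1}{j+1}\Big)^{l}p_{v,j}\le e^{(F-1)Km}\,p_{v,j}.$$
Therefore $kS/2\le Kk+O\big(k^2N(k,t)\big)$. Once $S\ge4K$, this gives $N(k,t)=\Omega(S/k)$, which completes the proof of Theorem 1. □

**Remark (fluctuating means).** The hypothesis $a_t\to a$ can be weakened to
$$\liminf_t a_t>0,\qquad \beta_t:=\frac1t\sum_{s=2}^t\frac1{1+a_s}\to\frac1{1+a}.$$
Convergence of $a_t$ was used only to choose $n_1$, to prove (12), and to get $W_t/W_S\to3k$. The first condition still provides $n_1$. For the other two uses, observe that
$$\log\frac{W_s}{W_{s-1}}=\frac1{s(1+a_s)}+O(s^{-2})=\beta_s-\beta_{s-1}+\frac{\beta_{s-1}}s+O(s^{-2}).$$
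Thus $W_se^{-\beta_s}$ satisfies (11), and the convergent factor $e^{-\beta_s}$ affects neither conclusion. For example, in Proposition 3(a) with $\theta=0$ the true exponent is $11/3$, while the exponent in (1) alternates between 3 and 5.
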